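# Dissipative Gradient Descent Ascent Revisited: Elementary Proofs of Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Loizou, You and Mallada state two linear convergence theorems for their Dissipative Gradient Descent Ascent (DGDA) method, using a spectral computation and a linear matrix inequality. We obtain both rates by short direct arguments. For bilinear problems, one substitution makes the iteration triangular. For strongly convex-strongly concave problems, one energy identity gives the factor $1-1/(\kappa+3)$, which is smaller than the stated factor for every condition number $\kappa$. Both original statements need corrections: the first fails for some parameters, and the second fails without a constant prefactor. Two examples show that the corrections are necessary.

## I. Introduction

Gradient descent ascent can spiral away from the solution of a min-max problem. The DGDA method of Zheng et al. [1] counters this by coupling each iterate to a filtered copy of itself. The main result of [1] is linear convergence, in two parts. Theorem 2 there treats bilinear functions, with factor $1-1/(4\kappa)$ at the recommended parameters. Theorem 3 treats strongly convex-strongly concave (SCSC) functions, with factor $1-\kappa^{-1}+O(\kappa^{-2})$.

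This note covers both parts, for arbitrary initial points.

*1. Bilinear functions:* We reduce DGDA to two norm estimates and a geometric series. No eigenvalues, eigenvectors or Jordan blocks of the iteration matrix are needed, and the constants are explicit.

*2. SCSC functions:* We insert one gradient term into the squared distance to the solution. Expanding squares and applying Cauchy–Schwarz then shows that this energy contracts. The argument in [1] uses a sector inequality that its hypotheses do not imply, and we know of no earlier valid proof of this rate for this iteration (Table I).

*3. Necessary corrections:* Read literally, both theorems of [1] are false. The bilinear bound must exclude damping $\rho\ge1$ and one degenerate step size. The SCSC bound needs a prefactor, for which 15 suffices. We make no other weakening. We also recover the SCSC bound without a prefactor for all large $k$, and for all $k$ when the sector inequality holds.

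| Analysis | Iteration | $\delta$ |
|---|---|---|
| [3], [4] | optimistic GDA, step $1/(4L)$ | $1/(4\kappa)$ |
| [5] | optimistic GDA, tuned step | about $1/\kappa$, numerically |
| [6] | optimistic GDA, unequal coefficients | $1/(\kappa+1)$ |
| [1] | DGDA, under a sector inequality | less than $1/(\kappa+4)$ |
| This note | DGDA | $1/(\kappa+3)$ |

*Table I. SCSC guarantees of the form $O((1-\delta)^k)$ for the squared distance.*

*Outline:* Section II fixes the assumptions. Section III recalls the method, motivates the energy and discusses earlier work. Section IV states the results, Section V gives the examples, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation

Consider
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}f(x,y).\tag{1}$$
Write $z=(x,y)$ and $F(z)=(\nabla_xf(x,y),-\nabla_yf(x,y))$. In both settings below, the saddle points of $f$ are the zeros of $F$.

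**Assumption 1 (SCSC function).** The function $f$ is continuously differentiable, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, with $\mu>0$. The map $F$ is $L$-Lipschitz. Set $\kappa=L/\mu\ge1$.

There is then a unique saddle point $z^*$. Strong convexity and concavity, applied first at $z$ and then at $z^*$, give
$$\langle F(z),z-z^*\rangle\ge f(x,y^*)-f(x^*,y)+\tfrac\mu2\|z-z^*\|^2\ge\mu\|z-z^*\|^2.\tag{2}$$

**Assumption 2 (Bilinear function).** We have $f(x,y)=x^TAy$ with $A\ne0$. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and smallest positive singular values of $A$. Set $\kappa=\sigma_{\max}^2/\sigma_{\min}^2$.

Here $F(z)=Mz$, where $M=\begin{bmatrix}0&A\\-A^T&0\end{bmatrix}$ is skew-symmetric, and the saddle points form $\ker M$. We do not require $A$ to be square or of full rank.

## III. Dissipative Gradient Descent Ascent Algorithm

Given $\eta,\rho>0$ and any $z_0,\hat z_0$, the method of [1] is
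$$\begin{aligned}z_{k+1}&=(1-\rho)z_k+\rho\hat z_k-\eta F(z_k),\\ \hat z_{k+1}&=(1-\rho)\hat z_k+\rho z_k.\end{aligned}\tag{3}$$
Its error is measured by
$$V_k=\|z_k-z^*\|^2+\|\hat z_k-z^*\|^2.$$
If there are several saddle points, $z^*$ is the one nearest to $(z_0+\hat z_0)/2$.

### A. Energy-Based Motivation

For $\rho=1/2$, the gap between the two copies stores the last gradient:
$$\hat z_{k+1}=\tfrac12(z_k+\hat z_k),\qquad z_{k+1}-\hat z_{k+1}=-\eta F(z_k).\tag{4}$$
Now $V_k=2\langle z_k-z^*,\hat z_k-z^*\rangle+\|z_k-\hat z_k\|^2$. Insert the current gradient into the square:
$$W_k=2\langle z_k-z^*,\hat z_k-z^*\rangle+\|z_k-\hat z_k+\eta F(z_k)\|^2.\tag{5}$$
By (4), the square in $W_{k+1}$ equals $\eta^2\|F(z_{k+1})-F(z_k)\|^2$, which the Lipschitz hypothesis controls directly.

### B. Key Properties and Related Analyses

**Differences with the original analysis.** The SCSC proof in [1] solves a $3\times3$ matrix inequality built on the sector condition
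$$\langle F(z)-\mu(z-z^*),\,F(z)-L(z-z^*)\rangle\le0\quad\text{for all }z.\tag{6}$$
(We read the entry printed there as $-\mu+L$ as $-(\mu+L)$. The example in Section V-B violates either version.) Its conclusion is $V_k\le\alpha^{2k}V_0$, where
$$\alpha^2=\frac{3-4s+\sqrt{1+16s^2}}4,\qquad s=\frac{\kappa}{(\kappa+1)^2}.\tag{7}$$
Condition (6) holds for gradients of smooth strongly convex functions [7], but can fail when $x$ and $y$ are coupled.

**Relation to optimistic GDA.** Eliminating $\hat z$ from (4) gives, for $k\ge1$,
$$z_{k+1}=z_k-\tfrac\eta2F(z_k)-\tfrac\eta2\big(F(z_k)-F(z_{k-1})\big).$$
This is Popov's method [2], or optimistic GDA, with step $\eta/2$. Update (4) is also Malitsky's golden ratio scheme [8] with averaging parameter 2, whose equivalence to optimistic GDA is known [9].

Huang and Zhang [6, Thm. 2.1], following [10], obtain the factor $1-1/(\kappa+1)$ when the two coefficients $\eta/2$ are replaced by $1/(2L)$ and $1/(2(L+\mu))$; see also [11], [12]. That is a different iteration, since the coefficients of DGDA are equal.

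**Earlier energies.** The closest precedent for (5) is the energy of Malitsky and Tam [13, Lemma 2.4]. One obtains $W_k$ by doubling theirs, adding $2\eta\langle F(z_k),z_k-z^*\rangle$, and replacing $\|z_k-z_{k-1}\|^2$ by $\eta^2\|F(z_k)-F(z_{k-1})\|^2$. The idea of storing a squared gradient difference appears in [3], [14]. Zhang et al. [5] stress the need for inequalities between consecutive iterates. Shehu [15, Sec. 7] gives a recent linear rate for the related reflected gradient method, using tuned Young inequalities. The advantage of (5) is that it satisfies an exact balance, equation (12), from which the rate follows in one line.

**Earlier bilinear rates.** For optimistic GDA, and hence for $\rho=1/2$, de Montbrun and Renault [16, Thm. 2.4] found the exact factor. Their proof estimates angles between complex eigenspaces and uses Jordan forms at the step size recommended in [1]. Our substitution is a matrix form of the classical factorization of a second-order recurrence, and treats that step size with the others.

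## IV. Convergence Analysis

### A. Convergence Analysis for Bilinear Functions

**Theorem 1 (Bilinear case).** Suppose Assumption 2 holds, $0<\rho<1$ and $0<\eta\le2\rho/\sigma_{\max}$. Put
$$a=1-2\rho+2\rho^2,\qquad q=a+(1-\rho)\sqrt{4\rho^2-\eta^2\sigma_{\min}^2}<1.$$
For every $r\ge q$ with $r>a$, and every $k\ge0$,
$$V_k\le4\Big(\sqrt2+\frac{\rho}{\sqrt r-\sqrt a}\Big)^2r^k\,V_0.\tag{8}$$
Thus $V_k=O(q^k)V_0$ unless $\eta\sigma_{\min}=2\rho$. For $\rho=1/2$ and $\eta=1/\sigma_{\max}$, and for every $\kappa\ge1$,
$$V_k\le84\Big(1-\frac1{4\kappa}\Big)^kV_0.$$

*Proof:* See Appendix A.

The factor $q$ is exactly that of [1, Thm. 2]. The exception $\eta\sigma_{\min}=2\rho$ can occur only when $\kappa=1$, and (8) then holds for every $r>q$.

### B. Convergence Analysis for Strongly Convex-Strongly Concave Functions

**Theorem 2 (SCSC case).** Suppose Assumption 1 holds, $\rho=1/2$ and $\eta=1/(L+\mu)$. For every $k\ge0$,
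$$W_{k+1}\le\Big(1-\frac1{\kappa+3}\Big)W_k,\qquad \tfrac13V_k\le W_k\le5V_k.$$
Consequently,
$$V_k\le15\Big(1-\frac1{\kappa+3}\Big)^kV_0.\tag{9}$$

*Proof:* See Appendix B.

The factor in (9) is $1-\kappa^{-1}+O(\kappa^{-2})$. The following comparison is not needed for Theorem 2, but relates it to the precise claims of [1].

**Corollary 3 (Comparison with known rates).** In the setting of Theorem 2, with $\alpha^2$ as in (7):

1. The factor $1-1/(\kappa+3)$ is smaller than $\alpha^2$ for all $\kappa\ge1$, and smaller than $1-1/(4\kappa)$ for all $\kappa>1$.
2. The bound $V_k\le\alpha^{2k}V_0$ holds for all $k\ge3(\kappa+3)^2$.
3. If (6) holds, then that bound holds for all $k\ge0$.

*Proof:* See Appendix C.

## V. Examples

### A. Bilinear problem

Take $f(x,y)=xy$, $\hat z_0=0$ and $z_0\ne0$. We use recursion (10) of Appendix A, whose derivation is valid whenever $0<\eta\le2\rho$. Here $u_0=z_0$.

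If $\rho\ge1$, then $\|Pv\|\ge\rho\|v\|-(\rho-1)\|v\|=\|v\|$ for all $v$. Hence $u_k\not\to0$, and the iterates do not approach the saddle point.

If $\rho<1$ and $\eta=2\rho$, then $C=0$, $P=Q$ and $\|Pv\|^2=q\|v\|^2$. Therefore $\hat z_k=k\rho P^{k-1}z_0$ and
$$V_k\ge k^2\rho^2q^{k-1}V_0,$$
which is not $O(q^k)V_0$. Both exclusions in Theorem 1 are thus necessary.

### B. Strongly convex-strongly concave problem

Take $f(x,y)=\frac\mu2(x^2-y^2)+bxy$. Then $\langle F(z),z\rangle=\mu\|z\|^2$ and $\|F(z)\|^2=(\mu^2+b^2)\|z\|^2$, so Assumption 1 holds when $b^2\le L^2-\mu^2$. Use the parameters of Theorem 2.

*A prefactor is necessary.* Let $b^2=L^2-\mu^2>0$. The left side of (6) is $(L^2-\mu^2)\|z\|^2$, so (6) fails. Starting from $\hat z_0=z_0\ne0$, we get $\hat z_1=z_0$ and $z_1=z_0-\eta F(z_0)$. Hence
$$\frac{V_1}{V_0}=1+\frac{\kappa^2-2\kappa-2}{2(\kappa+1)^2}.$$
This exceeds 1 for $\kappa\ge3$ and tends to $3/2$. The inequality $V_k\le(1-\kappa^{-1}+O(\kappa^{-2}))^kV_0$ of [1, Thm. 3] therefore fails at $k=1$.

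*The rate is sharp up to $O(\kappa^{-2})$.* Let $b=0$ and $t=1/(\kappa+1)$. Each coordinate pair evolves by the symmetric matrix
$$\begin{bmatrix}1/2-t&1/2\\1/2&1/2\end{bmatrix},$$
whose Rayleigh quotient at $(1,1)$ is $1-t/2$. Along a top eigenvector, $V_k\ge(1-t/2)^{2k}V_0\ge(1-t)^kV_0$. So the best possible factor lies between $1-1/(\kappa+1)$ and $1-1/(\kappa+3)$.

## VI. Conclusion and Future Work

The bilinear rate of DGDA follows from a triangular recursion, and the SCSC rate from one energy balance. The latter uses only (2) and Lipschitz continuity, so it also applies to non-monotone operators with those two properties. We have not optimized the prefactors, determined the exact $\kappa^{-2}$ term of the SCSC rate, or treated nonlinear problems with $\rho\ne1/2$.

## Appendix

Throughout, translate coordinates so that $z^*=0$.

### A. Proof of Theorem 1

The matrix $S=\eta M/(2\rho)$ is skew-symmetric with $\|S\|\le1$. Hence $C=(I+S^2)^{1/2}\succeq0$ exists and commutes with $S$, and $U=C+S$ satisfies
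$$U^TU=C^2-S^2=I,\qquad \eta M=\rho(U-U^T).$$
Substituting $u_k=z_k+U\hat z_k$ in (3) gives
$$u_{k+1}=Pu_k,\qquad \hat z_{k+1}=Q\hat z_k+\rho u_k,\tag{10}$$
where $P=(1-\rho)I+\rho U^T$ and $Q=(1-\rho)I-\rho U$.

By the choice of $z^*$, we have $z_0+\hat z_0\perp\ker M$. Both $U$ and $U^T$ fix $\ker M$ pointwise, so every $u_k$ lies in $(\ker M)^\perp$. On that subspace, $2\rho C\preceq\sqrt{4\rho^2-\eta^2\sigma_{\min}^2}\,I$. Expanding squares gives
$$\begin{aligned}\|Pu_k\|^2&=a\|u_k\|^2+2\rho(1-\rho)\langle Cu_k,u_k\rangle\le q\|u_k\|^2,\\ \|Q\hat z_k\|^2&=a\|\hat z_k\|^2-2\rho(1-\rho)\langle C\hat z_k,\hat z_k\rangle\le a\|\hat z_k\|^2.\end{aligned}$$
Thus $\|u_k\|\le r^{k/2}\|u_0\|$. With $c=\rho/(\sqrt r-\sqrt a)$, we also get
$$\|\hat z_k\|\le a^{k/2}\|\hat z_0\|+\rho\sum_{j=0}^{k-1}a^{(k-1-j)/2}r^{j/2}\|u_0\|\le r^{k/2}\big(\|\hat z_0\|+c\|u_0\|\big).$$
Since $(z_k,\hat z_k)=(u_k,0)+(-U\hat z_k,\hat z_k)$, we have $\sqrt{V_k}\le\|u_k\|+\sqrt2\|\hat z_k\|$. Together with $\|u_0\|\le\sqrt{2V_0}$ and $\|\hat z_0\|\le\sqrt{V_0}$, this proves (8).

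For $\rho=1/2$ and $\eta=1/\sigma_{\max}$, we have $a=1/2$ and $q=\frac12+\frac12\sqrt{1-1/\kappa}\le1-\frac1{4\kappa}$. Take $r=1-\frac1{4\kappa}\ge\frac34$. Then $c\le\sqrt3+\sqrt2$, and $4(\sqrt2+c)^2<84$. ∎

### B. Proof of Theorem 2

Drop the index $k$, and write a subscript $+$ for $k+1$. Put $g=\eta F(z)$ and $d=(z-\hat z)/2$, so that
$$\hat z=z-2d,\qquad\hat z_+=z-d,\qquad z_+=z-d-g.$$
Substitution in (5) gives
$$\begin{aligned}W&=2\|z-d\|^2+2\|d+g\|^2-\|g\|^2,\\ W_+&=2\|z-d\|^2-2\langle g,z-d\rangle+\|g_+-g\|^2.\end{aligned}\tag{11}$$
Subtracting yields the energy balance
$$W-W_+=2\langle g,z\rangle+\|d\|^2+\|d+g\|^2-\|g_+-g\|^2.\tag{12}$$
By (2), $\langle g,z\rangle\ge\|z\|^2/(\kappa+1)$. By Lipschitz continuity, $\|g_+-g\|\le\frac{\kappa}{\kappa+1}\|d+g\|$. Therefore
$$\begin{aligned}W-W_+&\ge\frac{2\|z\|^2}{\kappa+1}+\|d\|^2+\frac{2\kappa+1}{(\kappa+1)^2}\|d+g\|^2\\ &\ge\frac{2\|z-d\|^2+2\|d+g\|^2}{\kappa+3}\ \ge\ \frac{W}{\kappa+3}.\end{aligned}$$
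The middle step uses $(2\kappa+1)(\kappa+3)\ge2(\kappa+1)^2$ and the Cauchy–Schwarz inequality
$$\|z-d\|^2\le\Big(\frac{\kappa+1}2+1\Big)\Big(\frac{2\|z\|^2}{\kappa+1}+\|d\|^2\Big).$$
The last step uses (11).

To compare $W$ with $V$, rewrite (5) as $W=\|z\|^2+\|\hat z-g\|^2+2\langle g,z\rangle$. Since $\|g\|\le\|z\|$ and $\langle g,z\rangle\ge0$,
$$V\le3\|z\|^2+2\|\hat z-g\|^2\le3W,\qquad W\le5\|z\|^2+2\|\hat z\|^2\le5V.$$
Iterating the contraction of $W$ gives (9). ∎

### C. Proof of Corollary 3

*Part 1.* From (7),
$$1-\alpha^2=\frac{2s}{1+4s+\sqrt{1+16s^2}}<\frac{s}{1+2s}=\frac1{\kappa+4+\kappa^{-1}}<\frac1{\kappa+4}.$$
Also, $\kappa+3<4\kappa$ when $\kappa>1$.

*Part 2.* We have
$$1-\frac1{\kappa+3}=\Big(1-\frac1{\kappa+4}\Big)\Big(1-\frac1{(\kappa+3)^2}\Big)\le\alpha^2e^{-1/(\kappa+3)^2}.$$
Apply (9) and $15<e^3$.

*Part 3.* In the notation of Appendix B, (6) reads $\langle g,z\rangle\ge\|g\|^2+s\|z\|^2$. Hence
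$$\begin{aligned}V-V_+&=2\|d\|^2+2\langle g,z-d\rangle-\|g\|^2\\ &\ge\|d\|^2+\|d-g\|^2+2s\|z\|^2\ \ge\ \tfrac14\|z-\hat z\|^2+2s\|z\|^2.\end{aligned}$$
The last quadratic form in $(z,\hat z)$ has least eigenvalue $(1+4s-\sqrt{1+16s^2})/4=1-\alpha^2$. Thus $V_+\le\alpha^2V$. ∎
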